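\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\Limsup}{Lim\,sup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\C}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}

\title{Uniqueness of generalized differentials with respect to\\
second-order and semidefinite cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normal cone with respect to a convex set is built from those Fr\'echet
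normals that are tangent to the set. We ask whether another field of cones
could make this selection without destroying the calculus. The answer is
negative for second-order cones in dimension at least four, for semidefinite
cones of order at least three, and for a wider class of cones. On these, a
nondegenerate field that is constant along faces obeys the fuzzy sum rule if
and only if it is the field of tangent cones for some scalar product. Neither
linearity of the field nor a compatible norm is assumed. On products of cones,
other fields with the sum rule do exist. This decides the question for every
symmetric cone except the three-dimensional second-order cone.
\end{abstract}

\section{Introduction and Preliminaries}

Generalized differentials with respect to a set are designed for the boundary
of a constraint set $\C$, where the classical constructions are obscured by the
normals to $\C$ itself. Meng, Li, Yao and Yang \cite{MLYY} removed these
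normals by projecting onto tangent cones. Qin, Thinh and Yao \cite{QTY} kept
only those proximal normals that point into $\C$, a device that also appears in
the restricted normal cones of Bauschke, Luke, Phan and Wang \cite{BLPW}. In
\cite{TQY}, Thinh, Qin and Yao passed to the Fr\'echet cone
\begin{equation}\label{eq:TQY}
\hat N_{\C}(x,\Omega)=\hat N(x,\Omega\cap\C)\cap\mathcal R(x,\C),
\end{equation}
where $\mathcal R(x,\C)$ is the cone of feasible directions. They developed
calculus rules for its outer limit $N_{\C}(x,\Omega)$ and for the associated
coderivative. Mordukhovich, Wu and Yang \cite{MWY1,MWY2} intersect
$\eps$-normals with the image of the tangent cone under the duality mapping,
and obtain stability criteria together with fuzzy and pointbased calculus.
Further variants are studied in \cite{TCQ}. Each of these works fixes a
selection of normals and then proves a calculus for it. We know of no result in
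the converse direction.

It is remarked in \cite[Section~2]{TQY} that \eqref{eq:TQY} does not depend on
the norm. It does depend on the scalar product, since it intersects a cone of
linear forms with a cone of vectors. The goal of this paper is to answer the
following question.
\begin{quote}
\emph{If $\mathcal R(x,\C)$ in \eqref{eq:TQY} is replaced by another cone
$\Gamma(x)$ of linear forms and the sum rule survives, must $\Gamma$ come from
a scalar product?}
\end{quote}

Earlier work suggests a negative answer. Choosing $\Gamma$ amounts to choosing
an oblique derivative condition for viscosity solutions, and such conditions
are tied to the Skorokhod reflection problem \cite{Lions}. Dupuis and Ishii
\cite{DI1,DI2} proved comparison and uniqueness theorems on domains with
corners for large families of oblique directions; see also \cite{KV}, which
works with the associated oblique projections. On a quadrant, where the
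uniqueness question is settled \cite{BB}, all directions close to the normal
ones are allowed.

We show that the curved cones of conic programming behave in the opposite way.
On them, the fuzzy sum rule \emph{produces} a scalar product, and $\Gamma$ is
the selection of \cite{TQY} for that scalar product. The paper contains the
following results.
\begin{itemize}
\item On any closed convex set with nonempty interior, the fuzzy sum rule for
$\Gamma$ follows from uniqueness of reflected paths with Lipschitz inputs, and
it implies uniqueness for $C^{1,1}$ inputs (Theorem~\ref{thm:paths}). It yields
the limiting intersection rule (Theorem~\ref{thm:inter}).
\item On a \emph{round} cone, a nondegenerate field obeys the fuzzy sum rule if
and only if it comes from a scalar product (Theorem~\ref{thm:main}, the main
result).
\item Second-order and $p$-order cones in dimension at least four, semidefinite
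cones of order at least three, and operator norm cones are round. With one
undecided exception, the conclusion holds on a symmetric cone exactly when that
cone is irreducible (Theorem~\ref{thm:sym}).
\end{itemize}

Throughout, $\C\subset\R^n$ is closed and convex with nonempty interior. We
write $\|\cdot\|$, $\ip{\cdot}{\cdot}$ and $\B$ for the Euclidean norm, scalar
product and closed unit ball, and $s^-:=\max\{-s,0\}$. The tangent cone
$T(x,\C)$ is the closure of $\mathcal R(x,\C)$, and $N(x,\C)$ is its polar. A
convex cone is \emph{pointed} if it contains no line. For $\eps\ge0$ and a
function $f$ that is finite at $z$, put
\[
\hat\partial_\eps f(z):=\Big\{z^*\;\Big|\;\liminf_{z'\to z}
\frac{f(z')-f(z)-\ip{z^*}{z'-z}}{\|z'-z\|}\ge-\eps\Big\},\qquad
\hat N_\eps(z,\Omega):=\hat\partial_\eps\delta_\Omega(z),
\]
where $\delta_\Omega$ is the indicator function of $\Omega$.

Two known theorems are used. The first combines the Berger--Wang theorem
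\cite{BW} with the results of Rota--Strang and Barabanov on extremal norms; see
\cite[Chapters~1 and~2]{Jungers}.

\begin{theorem}[\cite{BW,Jungers}]\label{thm:BW}
Let $\mathcal P$ be a nonempty compact set of real $n\times n$ matrices, and
suppose that no finite product of its members has an eigenvalue of modulus
greater than $1$.

{\rm(i)} For every $\sigma>1$ there is a norm on $\R^n$ in which all members of
$\mathcal P$ have operator norm at most $\sigma$.

{\rm(ii)} If $\{0\}$ and $\R^n$ are the only subspaces invariant under all
members of $\mathcal P$, the same holds with $\sigma=1$.
\end{theorem}

The second is the local Blaschke--Kakutani theorem of Ivanov, Mamaev and
Nordskova. We state it for planes and symmetric convex bodies.

\begin{theorem}[\cite{IMN}]\label{thm:IMN}
Let $\|\cdot\|_0$ be a norm on $\R^n$, $n\ge3$. Let $\mathcal U$ be a nonempty
connected open set of two-dimensional subspaces, each of which is the range of
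a linear projection of norm one. Then there is a seminorm $\varrho$ on $\R^n$
that agrees with $\|\cdot\|_0$ on every $X\in\mathcal U$ and such that either
$\dim\ker\varrho=n-2$ or $\varrho^2$ is a quadratic form.
\end{theorem}

\section{Normal Cones Generated by a Boundary Field}

We first list the properties of the tangent cones that a substitute should
retain. None of them involves a scalar product.

\begin{definition}\label{def:field}
A mapping $\Gamma:\C\rightrightarrows\R^n$ is a \emph{boundary field} on $\C$
if the following hold.
\begin{itemize}
\item[(B1)] Each $\Gamma(x)$ is a closed convex cone with nonempty interior. It
is the whole space if $T(x,\C)$ is, and it is a half-space if $T(x,\C)$ is.
\item[(B2)] If $p\in\Gamma(x)$, then $\dist(p,\Gamma(x'))\to0$ as $x'\to x$ in
$\C$.
\item[(B3)] $\Gamma$ is constant on every open segment contained in $\C$.
\item[(B4)] $\Gamma(x)\cap N(x,\C)=\{0\}$ for all $x\in\C$.
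\end{itemize}
The field is \emph{Euclidean} if $\Gamma(x)=Q\,T(x,\C)$ for all $x\in\C$, with
a fixed symmetric positive definite matrix $Q$.

For $z=(x,y)\in\C\times\R^m$ put $\Gamma(z):=\Gamma(x)\times\R^m$. The
\emph{limiting normal cone generated by} $\Gamma$ to a closed set
$\Omega\subset\C\times\R^m$ at $\bar z\in\Omega$ is
\[
N^\Gamma(\bar z,\Omega):=\Limsup_{z\xrightarrow{\Omega}\bar z,\ \eps\downarrow0}
\big(\hat N_\eps(z,\Omega)\cap\Gamma(z)\big).
\]
\end{definition}

Condition (B4) expresses the purpose of the construction, which is to discard
the normals to $\C$. The next proposition is proved by the projection argument
of \cite[Proposition~2]{TQY}. Applied in the scalar product
$\ip{Q\cdot}{\cdot}$, it shows that Euclidean fields generate exactly the cones
of \cite{TQY}, each vector $v\in\R^n$ being read as the linear form $Qv$.

\begin{proposition}
If $\Gamma=T(\cdot,\C)$, then
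$N^\Gamma(\bar z,\Omega)=N_{\C\times\R^m}(\bar z,\Omega)$.
\end{proposition}

\begin{proof}
The inclusion $\supset$ is clear. Let $\eps>0$ and
$v\in\hat N_\eps(z,\Omega)\cap\Gamma(z)$. Choose
$v'\in\mathcal R(z,\C\times\R^m)$ with $\|v'-v\|\le\eps$, so that
$v'\in\hat N_{2\eps}(z,\Omega)$. Let $z'$ be a point of $\Omega$ nearest to
$z+\alpha v'$. Then $z'\to z$ as $\alpha\downarrow0$, and for small $\alpha$
\[
\|z'-z\|^2\le2\alpha\ip{v'}{z'-z}\le6\alpha\eps\|z'-z\|.
\]
The vector $v'':=v'+(z-z')/\alpha$ is a proximal normal to $\Omega$ at $z'$,
and $z'+\alpha v''\in\C\times\R^m$. Thus
$v''\in\hat N_{\C\times\R^m}(z',\Omega)$ and $\|v''-v\|\le7\eps$, which gives
the other inclusion.
\end{proof}

\begin{definition}\label{def:rule}
A boundary field $\Gamma$ obeys the \emph{fuzzy sum rule} if the following
holds for every $m\ge0$. Let $f_1,f_2:\R^{n+m}\to\R\cup\{\infty\}$ be lower
semicontinuous with domains in $\C\times\R^m$, let $f_1+f_2$ attain a finite
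local minimum at $\bar z$, and let $\eps>0$. Then there are $z_i=(x_i,y_i)$ and
$z_i^*=(x_i^*,y_i^*)\in\hat\partial_\eps f_i(z_i)\cap\Gamma(z_i)$, $i=1,2$,
with
\[
\|z_i-\bar z\|\le\eps,\quad |f_i(z_i)-f_i(\bar z)|\le\eps,\quad
\|z_1^*+z_2^*\|\le\eps,\quad \|y_1-y_2\|\,\|x_1^*\|\le\eps .
\]
\end{definition}

\begin{remark}
For $\C=\R^n$ this is a weakening of the standard strong local sum rule
\cite[Section~3.3]{BZ}, which makes the full products
$\|z_1-z_2\|\,\|z_i^*\|$ small. Our necessary conditions therefore apply also
to fields that obey the standard form.
\end{remark}

The fuzzy rule gives the intersection rule of \cite[Section~3]{TQY} for a
common reference set, without the normal-densed condition imposed there. The
argument is the usual one; for tangent cones compare \cite{MWY1,MWY2}.

\begin{theorem}\label{thm:inter}
Let $\Gamma$ obey the fuzzy sum rule, let
$\Omega_1,\Omega_2\subset\C\times\R^m$ be closed, and let
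$\bar z\in\Omega_1\cap\Omega_2$. If
\begin{equation}\label{eq:LQC}
N^\Gamma(\bar z,\Omega_1)\cap[-N^\Gamma(\bar z,\Omega_2)]=\{0\},
\end{equation}
then
\begin{equation}\label{eq:inter}
N^\Gamma(\bar z,\Omega_1\cap\Omega_2)\subset
N^\Gamma(\bar z,\Omega_1)+N^\Gamma(\bar z,\Omega_2).
\end{equation}
\end{theorem}

\begin{proof}
Let $\eps>0$ and $v\in\hat N_\eps(z,\Omega_1\cap\Omega_2)\cap\Gamma(z)$. The
sum of $f_1:=\delta_{\Omega_1}-\ip v\cdot+2\eps\|\cdot-z\|$ and
$f_2:=\delta_{\Omega_2}$ has a local minimum at $z$. Apply the fuzzy rule with
a tolerance at most $\eps$, so small that (B2) provides $v'\in\Gamma(z_1)$ with
$\|v'-v\|\le\eps$. Then $v_1:=z_1^*+v'$ and $v_2:=z_2^*$ satisfy
\[
v_i\in\hat N_{4\eps}(z_i,\Omega_i)\cap\Gamma(z_i),\qquad\|v_1+v_2-v\|\le2\eps.
\]
Do this along sequences that define an element of the left side of
\eqref{eq:inter}. If the vectors $v_1$ were unbounded, division by $\|v_1\|$
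would lead to a unit vector in the left side of \eqref{eq:LQC}. Hence they are
bounded, and a convergent subsequence gives \eqref{eq:inter}.
\end{proof}

Conditions (B1)--(B4) alone do not give \eqref{eq:inter}, even for fields
arbitrarily close to the tangent one.

\begin{example}\label{ex:twist}
Let $n\ge3$, $\C=\{x\mid x_n\ge\|(x_1,\dots,x_{n-1})\|\}$ and $\kappa>0$. Put
\[
Bv:=(v_1-\kappa v_2,\ v_2+\kappa v_1,\ v_3,\dots,v_n),\qquad
\Gamma(x):=B\,T(x,\C).
\]
Since $\ip{Bv}v=\|v\|^2$, this is a boundary field. Let
$e(\theta):=(\cos\theta,\sin\theta,0,\dots,0,1)$, let
$x(t):=t\,e(-3\kappa^{-1}\ln t)$ for $t>0$, and let $x(0):=0$. Consider
\[
\Omega_1:=\{0\}\times\R,\qquad\Omega_2:=\{(x(t),t)\mid t\ge0\}.
\]
Then $N^\Gamma(0,\Omega_1)=B\C\times\{0\}$. Let $(Bv,s)\in N^\Gamma(0,\Omega_2)$
with $v\in-\C$. If this pair is a limit of normals at the origin, then
$v\in\C$, so $v=0$ and $s\le0$. Otherwise it is a limit of normals at points
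with $t>0$, and for some $\theta$
\[
v\in T(e(\theta),\C),\qquad s=-\ip{Bv}{e(\theta)-3\kappa^{-1}e'(\theta)}.
\]
The first relation and $v\in-\C$ give $v=-\lambda e(\theta)$ with
$\lambda\ge0$. As $Be=e+\kappa e'$, the second gives
$s=\lambda(2-3)=-\lambda$. In both cases $s\le0$, and $s=0$ forces $v=0$. Hence
\eqref{eq:LQC} holds at the origin. However, $\Omega_1\cap\Omega_2=\{0\}$, so
the vector $(0,1)\in\R^n\times\R$ belongs to the left side of \eqref{eq:inter}
and not to the right side.
\end{example}

\section{The Fuzzy Sum Rule and Reflected Paths}

This section translates the sum rule into a property of a differential
inclusion. For a boundary field $\Gamma$ put
\[
D(x):=\{\xi\in\R^n\mid\ip p\xi\ge0\ \text{ for all }p\in\Gamma(x)\}.
\]
Each $D(x)$ is a pointed closed convex cone, and $D$ has closed graph by (B2).

\begin{definition}
Let $w:[0,\tau]\to\R^n$ be Lipschitz. A \emph{reflected path with input} $w$ is
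a Lipschitz mapping $x:[0,\tau]\to\C$ such that $\dot x(t)-\dot w(t)\in D(x(t))$
for almost all $t$. We say that $\Gamma$ has \emph{uniqueness} for a class of
inputs if two reflected paths with the same input from that class and the same
initial point always coincide.
\end{definition}

\begin{theorem}\label{thm:paths}
Let $\Gamma$ be a boundary field on $\C$.

{\rm(i)} If $\Gamma$ has uniqueness for Lipschitz inputs, then it obeys the
fuzzy sum rule.

{\rm(ii)} If $\Gamma$ obeys the fuzzy sum rule, even only for $m=1$, then it
has uniqueness for $C^{1,1}$ inputs.
\end{theorem}

\begin{proof}
(i) We double the variables. The penalty function is obtained by enlarging an
inclusion and mollifying a value function, as in converse Lyapunov theorems
\cite{CLS}. For $c=(x_1,x_2)\in\C\times\C$ let
\[
G(c):=\{(b+\xi_1,b+\xi_2)\mid b\in\B,\ \xi_i\in D(x_i)\cap\B\}.
\]
The mapping $G$ is bounded and has convex values and closed graph.

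\medskip\noindent
\emph{Claim.} Let $\bar x\in\C$, $j\ge1$ and
$\psi(x_1,x_2):=j\min\{\|x_1-x_2\|,1\}$. There is
$\phi_j\in C^\infty(\R^{2n})$ such that
\begin{equation}\label{eq:test}
\phi_j\ge\psi-\tfrac1j,\qquad\phi_j(\bar x,\bar x)\le\tfrac1j,\qquad
\ip{\nabla\phi_j(c)}v\le\tfrac1j\quad(c\in\C\times\C,\ v\in G(c)).
\end{equation}

Call a polygonal path $\zeta:[0,\tau]\to\R^{2n}$, $\tau\ge0$, a
\emph{$\delta$-path} if each of its linear pieces stays at distance less than
$\delta$ from some $c\in\C\times\C$ and has velocity in $G(c)$. Put
\[
V_\delta(a):=\sup\{\psi(\zeta(\tau))-\tau/j\mid
\zeta\text{ is a $\delta$-path with }\zeta(0)=a\}.
\]
Then $\psi\le V_\delta\le j$. The function $V_\delta$ is lower semicontinuous,
because small translates of a $\delta$-path are $\delta$-paths. Prefixing one
piece to a path shows that
\begin{equation}\label{eq:dpp}
V_\delta(a+tv)\le V_\delta(a)+t/j
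\end{equation}
whenever $t\ge0$, $v\in G(c)$, and both $a$ and $a+tv$ are at distance less
than $\delta$ from $c$.

For all small $\delta$ we have $V_\delta\le1/j$ on $(\bar x,\bar x)+\delta\B$.
Indeed, otherwise there are $\delta_k\downarrow0$ and $\delta_k$-paths with
$\zeta_k(0)\to(\bar x,\bar x)$, $\tau_k\le j^2$ and
$\psi(\zeta_k(\tau_k))>1/j$. Extend them to $[0,j^2]$ with zero velocity. By
the Arzel\`a--Ascoli theorem and the convergence theorem
\cite[Section~1.4]{AC}, a subsequence converges uniformly to a solution of
$\dot\zeta\in G(\zeta)$ in $\C\times\C$. This solution starts at
$(\bar x,\bar x)$ and leaves the diagonal. After a measurable choice of $b(t)$,
its two components are reflected paths with the input $\int_0^tb$, contrary to
uniqueness.

Fix such a $\delta\le j^{-2}$. Let $\phi_j$ be the convolution of $V_\delta$
with a smooth probability density supported in $\frac\delta2\B$. The first two
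relations in \eqref{eq:test} follow from the bounds on $V_\delta$, and the
third follows from \eqref{eq:dpp}. The Claim is proved.

\medskip
Now take the data of Definition~\ref{def:rule}, with $\bar z=(\bar x,\bar y)$.
We may assume that $\eps\le1$ and $f_i(\bar z)=0$. Choose $r\in(0,\eps]$ such
that $f_1+f_2\ge0$ and $f_i\ge-\eps/4$ on $\bar z+r\B$. Let $L_j$ bound
$\|\nabla\phi_j\|$ on $(\bar x+r\B)^2$, and put $k_j:=j^2(1+L_j)^2$. Let
$(z_1,z_2)$, which depends on $j$, minimize
\[
f_1(z_1)+f_2(z_2)+\tfrac\eps2\|z_1-\bar z\|+\phi_j(x_1,x_2)+k_j\|y_1-y_2\|^2
\]
over $(\bar z+r\B)^2$. The minimum is at most $1/j$. Hence
\[
\psi(x_1,x_2)+k_j\|y_1-y_2\|^2\le3,\qquad
f_1(z_1)+f_2(z_2)+\tfrac\eps2\|z_1-\bar z\|\le\tfrac2j.
\]
The first inequality gives $z_1-z_2\to0$ as $j\to\infty$. The second, together
with lower semicontinuity, gives $z_i\to\bar z$. It also gives
$|f_i(z_i)|\le\eps$ for large $j$. For such $j$ the minimizer is interior. With
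$p_i:=-\nabla_{x_i}\phi_j(x_1,x_2)$ and $y_1^*:=-y_2^*:=2k_j(y_2-y_1)$ we
therefore have $(p_i,y_i^*)\in\hat\partial_{\eps/2}f_i(z_i)$. By
\eqref{eq:test},
\[
\|p_1+p_2\|\le\tfrac1j,\qquad
\dist(p_i,\Gamma(x_i))=\max_{\xi\in D(x_i)\cap\B}\ip{-p_i}\xi\le\tfrac1j.
\]
Let $x_i^*$ be the projection of $p_i$ onto $\Gamma(x_i)$. Then
$z_i^*=(x_i^*,y_i^*)\in\hat\partial_{\eps/2+1/j}f_i(z_i)\cap\Gamma(z_i)$,
$\|z_1^*+z_2^*\|\le3/j$ and $\|y_1-y_2\|\,\|x_1^*\|\le2/j$. It remains to take
$j$ large.

(ii) Suppose that uniqueness fails for some $w\in C^{1,1}$. After restricting
and shifting the time interval, we have reflected paths with $x_1(0)=x_2(0)$
and $x_1(t)\ne x_2(t)$ for $0<t\le\tau$. Let $L$ be a Lipschitz constant of
$x_1$, $x_2$, $w$ and $\dot w$. Put $f_i(x,t):=-t$ if $t\in[0,\tau]$ and
$x=x_i(t)$, and $f_i:=\infty$ elsewhere. The sum $f_1+f_2$ is finite only at
$(x_1(0),0)$. For $\eps<\tau$ the fuzzy rule gives points $(x_i(t_i),t_i)$ with
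$t_i<\tau$, and subgradients $z_i^*=(x_i^*,y_i^*)$ at these points.

Let $v_i$ be a cluster point of the right difference quotients of $x_i$ at
$t_i$. For almost all $t$,
\[
\ip{x_i^*}{\dot x_i(t)-\dot w(t)}\ge-2L\dist\big(x_i^*,\Gamma(x_i(t))\big),
\]
and the right side tends to $0$ as $t\to t_i$ by (B2). Thus
$\ip{x_i^*}{v_i}\ge\ip{x_i^*}{\dot w(t_i)}$. The subgradient inequality along
the graph of $x_i$ now gives
\[
\ip{x_i^*}{\dot w(t_i)}+y_i^*\le\ip{x_i^*}{v_i}+y_i^*\le-1+\eps(L+1),
\qquad i=1,2.
\]
The sum of the two left sides equals
\[
\ip{x_1^*}{\dot w(t_1)-\dot w(t_2)}+\ip{z_1^*+z_2^*}{(\dot w(t_2),1)},
\]
which is at least $-\eps(2L+1)$. This is impossible for small $\eps$.
\end{proof}

\section{Boundary Fields on Round Cones}

We now describe the cones for which the question has a positive answer.
Examples are given in Section~\ref{sec:app}.

\begin{definition}\label{def:round}
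A closed convex cone $\C\subset\R^n$ with nonempty interior is \emph{round} if
there are a compact connected $C^1$ submanifold $S$ of the unit sphere, without
boundary and with $\dim S\ge2$, and a continuous mapping $u:S\to\C$ such that
\begin{itemize}
\item[(R1)] $\C=\{x\mid\ip\nu x\ge0\text{ for all }\nu\in S\}$;
\item[(R2)] $N(u(\nu),\C)=-\R_+\nu$ for every $\nu\in S$;
\item[(R3)] every proper linear subspace meets $S$ in a nowhere dense subset of
$S$.
\end{itemize}
A boundary field on a pointed cone is \emph{nondegenerate} if $\Gamma(0)$ is
pointed, as $T(0,\C)=\C$ is.
\end{definition}

\begin{remark}\label{rem:round}
A round cone is pointed, since $S$ spans $\R^n$. The function
$\ip\cdot{u(\nu)}$ is nonnegative on $S$, and by (R2) it vanishes at $\nu$ and
nowhere else. Hence the subspace
\[
H_\nu:=T_\nu S+\R\nu,
\]
whose dimension is at least $3$, is orthogonal to $u(\nu)$ and contains no
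point of $S$ other than $\nu$. In particular $n\ge4$.
\end{remark}

\begin{theorem}\label{thm:main}
For a nondegenerate boundary field $\Gamma$ on a round cone $\C$, the following
are equivalent.

{\rm(a)} $\Gamma$ obeys the fuzzy sum rule.

{\rm(b)} $\Gamma$ has uniqueness for $C^{1,1}$ inputs.

{\rm(c)} $\Gamma$ is Euclidean, that is, $\Gamma=Q\,T(\cdot,\C)$ with $Q$
symmetric and positive definite.

{\rm(d)} $\Gamma$ has uniqueness for Lipschitz inputs.

\noindent The matrix $Q$ is unique up to a positive factor.
\end{theorem}

\begin{proof}
Under (c) we have $D(x)=-Q^{-1}N(x,\C)$. By monotonicity of the normal cone,
$\ip{Q(x_1-x_2)}{x_1-x_2}$ does not increase along two reflected paths with the
same input. So (c) implies (d). Theorem~\ref{thm:paths} gives
(d)$\Rightarrow$(a)$\Rightarrow$(b).

Assume (b). By (R2), (B1) and (B4), the cone $\Gamma(u(\nu))$ is a half-space
that does not contain $-\nu$. Therefore
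\[
D(u(\nu))=\R_+d(\nu)\quad\text{for a unique $d(\nu)$ with }\ip\nu{d(\nu)}=1.
\]
Since $D$ has closed graph, $d/\|d\|$ is continuous on $S$, and hence so is
$d$. By (B3), $D(tx)=D(x)$ for $t>0$. Let
\[
\pi_\nu h:=h-\ip\nu h\,d(\nu)
\]
be the projection onto $\nu^\perp$ along $d(\nu)$. We obtain (c) from four
claims.

\medskip\noindent
\emph{Claim 1. No finite product of the $\pi_\nu$ has an eigenvalue of modulus
greater than $1$.}

Suppose that $W=\pi_{\nu_l}\cdots\pi_{\nu_1}$ has one, and write
$d_j:=d(\nu_j)$, $u_j:=u(\nu_j)$. We amplify the difference of two paths
through infinitely many scales, following the idea of the planar examples of
Mandelbaum and of Bass and Burdzy (see \cite{BB}). Since the boundary is
curved, each projection has to be stopped slightly early. For $\theta\in(0,1)$
put
\[
s_j(h):=\sgn\ip{\nu_j}h\,\max\{|\ip{\nu_j}h|-\theta\|h\|,0\},\qquad
R_j(h):=h-s_j(h)d_j.
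\]
The mapping $R:=R_l\circ\dots\circ R_1$ is continuous and positively
homogeneous. It converges to $W$ uniformly on $\B$ as $\theta\to0$.

Write $\R^n=E\oplus E'$, where $E\ne\{0\}$ and $E'$ are the invariant subspaces
of $W$ for the eigenvalues of modulus greater than $1$ and at most $1$,
respectively. Choose $1<\beta<\lambda<\alpha$ and norms $|\cdot|$ on these
subspaces such that $|Wh|\ge\alpha|h|$ on $E$ and $|Wh|\le\beta|h|$ on $E'$.
Fix $\theta$ so small that
\[
|h_{E'}|\le|h_E|\quad\Longrightarrow\quad
|R(h)_{E'}|\le\lambda|h_E|\le|R(h)_E|.
\]
Take $a_0\in E\setminus\{0\}$ and put $a_{i+1}:=R(a_i)$. The vectors
$a_{i-k}/|(a_i)_E|$ are $O(\lambda^{-k})$, uniformly in $i\ge k$. A diagonal
subsequence as $i\to\infty$ gives vectors $b_k=O(\lambda^{-k})$ with
$b_k=R(b_{k+1})$ and $b_0\ne0$. Inserting the intermediate images, we obtain
nonzero vectors $h_k$, indices $j(k)$ and a number $q\in(0,1)$ with
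\[
h_k=R_{j(k)}(h_{k+1}),\qquad\|h_k\|=O(q^k)\qquad(k=0,1,\dots).
\]

The compact set $\{h\mid\ip{\nu_j}h\ge\theta,\ \|h\|\le1+\|d_j\|\}$ lies in
$\inte T(u_j,\C)$, which is the increasing union of the open sets
$\inte\C-Mu_j$, $M>0$. Fix $M$ so that it lies in $\C-Mu_j$ for every $j$. Fix
also $e$ with $e+\B\subset\C$. Given $k$, put $h:=h_{k+1}$, $j:=j(k)$,
$s:=s_j(h)$ and $a:=M\|h\|u_j$. For $0\le t\le|s|$ define
\[
(x_1,x_2):=\begin{cases}
(a+h-td_j,\ a)&\text{if }s>0,\\
(a,\ a-h-td_j)&\text{if }s<0,\\
(\|h\|e+h,\ \|h\|e)&\text{if }s=0.
\end{cases}
\]
This segment $I_k$ lies in $\C\times\C$ by the choice of $M$ and $e$. Along it,
$x_1-x_2$ goes from $h_{k+1}$ to $h_k$. Both components are reflected paths for
the input velocity $-d_j$: the moving one has $\dot x-\dot w=0$, and the
resting one has $\dot x-\dot w=d_j\in D(a)$.

Join the end of $I_{k+1}$ to the beginning of $I_k$ by a segment
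$J_k\subset\C\times\C$. The difference $x_1-x_2$ equals $h_{k+1}$ at both ends
of $J_k$. So the two components have the same velocity on $J_k$, and we take it
as the input velocity.

The segments $J_k$, $I_k$ and the corresponding increments of the input have
length $O(q^k)$. Traverse each of them in time $q^{k/2}$, using a rescaled copy
of the profile $3t^2-2t^3$, in the order $\dots,J_1,I_1,J_0,I_0$. The total
time is finite. The velocities are $O(q^{k/2})$ and vanish at the junctions,
and the accelerations are bounded. We obtain two reflected paths with a common
$C^{1,1}$ input. Both start at $0$, and their final difference is $h_0\ne0$.
This contradicts (b).

\medskip\noindent
\emph{Claim 2. For every $x\in\C$, the cone $D(x)$ equals the convex cone
$D_0(x)$ generated by $0$ and the vectors $d(\nu)$ with $\nu\in S$ and
$\ip\nu x=0$.}

Let $\ip\nu x=0$ and $x\ne u(\nu)$. On the open segment between $x$ and
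$u(\nu)$ the normal cone to $\C$ is $-\R_+\nu$. By (B1) and (B3), $D$ is one
fixed ray on this segment. By closedness of the graph, this ray lies in
$D(u(\nu))$ and in $D(x)$. Hence $d(\nu)\in D(x)$, and so $D_0(x)\subset D(x)$.

Conversely, let $\bar x\in\C$, $\xi\in D(\bar x)$ and $a:=\bar x-\xi$. Let
$\mu$ be a probability measure with support $S$. For $k\ge1$, the mapping
\[
x\longmapsto\frac{a+k\int\ip\nu x^-d(\nu)\dd\mu(\nu)}
{1+k\int\ip\nu x^-\dd\mu(\nu)}
\]
is continuous with values in the convex hull of $\{a\}\cup d(S)$. By Brouwer's
theorem it has a fixed point $x_k$. Thus
$x_k=\lambda_ka+\int d(\nu)\dd m_k(\nu)$, where $\lambda_k>0$, the measure
$m_k$ has density $k\lambda_k\ip\nu{x_k}^-$ with respect to $\mu$, and
$\lambda_k+m_k(S)=1$. Along a subsequence, $x_k\to x$, $\lambda_k\to\lambda$,
and $m_k\to m$ weakly.

Suppose that $x\notin\C$. Then $c:=\int\ip\nu x^-\dd\mu>0$ by (R1), and in the
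limit $cx=\int\ip\nu x^-d(\nu)\dd\mu$. Let $A_\nu:=\pi_\nu$ if $\ip\nu x<0$,
and let $A_\nu$ be the identity otherwise. Then $\int A_\nu x\dd\mu=(1+c)x$.
This contradicts Claim~1 and Theorem~\ref{thm:BW}(i) with $\sigma<1+c$.

So $x\in\C$. Each compact subset of $\{\nu\in S\mid\ip\nu x>0\}$ is $m_k$-null
for large $k$. Hence $m$ is carried by $\{\nu\in S\mid\ip\nu x=0\}$, and
\[
x-\lambda a=\int d(\nu)\dd m(\nu)\in D_0(x)\subset D(x).
\]
Consequently $t\mapsto tx$ and $t\mapsto t\lambda\bar x$ are reflected paths
with the input $t\mapsto t\lambda a$. By (b), $x=\lambda\bar x$, so
$\int d(\nu)\dd m=\lambda\xi$. If $\lambda=0$, then $m(S)=1$ and
$\int d(\nu)\dd m=0$. This is impossible, because every $d(\nu)$ lies in
$D(0)\setminus\{0\}$ and so has positive scalar product with an interior point
of $\Gamma(0)$. Therefore $\lambda>0$ and $\xi\in D_0(x)=D_0(\bar x)$.

\medskip\noindent
\emph{Claim 3. The set $d(S)$ spans $\R^n$, and there is a norm $\|\cdot\|_0$
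in which every $\pi_\nu$ has norm one.}

Since $\Gamma(0)$ is pointed, $D(0)$ spans $\R^n$. By Claim~2, so does $d(S)$.
Let $V\ne\{0\}$ be a subspace invariant under all $\pi_\nu$. Then $d(\nu)\in V$
whenever $\nu\notin V^\perp$. Such $\nu$ are dense in $S$ by (R3), so
$d(S)\subset V$ and $V=\R^n$. Now apply Claim~1 and Theorem~\ref{thm:BW}(ii).

\medskip\noindent
\emph{Claim 4. Every $\nu_1\in S$ has a neighborhood on which either $d$ takes
its values in one line, or $Qd(\nu)$ is a positive multiple of $\nu$ for one
symmetric positive definite matrix $Q$.}

Let $\Lambda$ be the smallest of the subspaces $\spn d(O)$, where $O$ runs over
the neighborhoods of $\nu_1$ in $S$. If $\dim\Lambda=1$, the first alternative
holds. Otherwise take $e\in\Lambda\setminus\R d(\nu_1)$ and put $k:=n-2$. We
choose $\nu_2,\dots,\nu_k\in S$ so that
\begin{gather}
e,d(\nu_1),\dots,d(\nu_k)\ \text{ are linearly independent},\label{eq:g1}\\
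\nu_1,\dots,\nu_k\ \text{ are linearly independent},\label{eq:g2}\\
H_{\nu_j}+\spn\{\nu_1,\dots,\nu_k\}=\R^n\qquad(j=1,\dots,k).\label{eq:g3}
\end{gather}
To see that this is possible, note that all these conditions are open and that
\eqref{eq:g1} can be met by Claim~3. Each of the others is dense, because by
(R3) any point of $S$ can be moved slightly off a given proper subspace. This
is immediate for \eqref{eq:g2}. For \eqref{eq:g3} with $j=1$, we have
$\dim H_{\nu_1}\ge3$, and $n-3$ vectors can be moved one after another. For
$j\ge2$, first make $\nu_j\ne\nu_1$. Then $\dim(H_{\nu_j}+\R\nu_1)\ge4$ by
Remark~\ref{rem:round}, and $n-4$ vectors remain free.

Let $X:=\nu_1^\perp\cap\dots\cap\nu_k^\perp$. This is a plane; let $a,b$ be a
basis of it. The mapping $\nu\mapsto(\ip\nu a,\ip\nu b)$ from $S$ to $\R^2$
vanishes at each $\nu_j$, and it is a submersion there by \eqref{eq:g3}. By the
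implicit function theorem, every plane $X'$ in a small connected open
neighborhood $\mathcal U$ of $X$ is orthogonal to points
$\nu_1',\dots,\nu_k'\in S$ that still satisfy \eqref{eq:g1} and \eqref{eq:g2}.
The operator $A:=\frac1k\sum_j\pi_{\nu_j'}$ has $\|A\|_0\le1$. Moreover,
$Ah=h$ means $\sum_j\ip{\nu_j'}h\,d(\nu_j')=0$, which is equivalent to
$h\in X'$. The Ces\`aro means of the powers of $A$ therefore converge to a
projection of norm one onto $X'$.

Let $\varrho$ be the seminorm given by Theorem~\ref{thm:IMN}, and put
$K:=\ker\varrho$. It agrees with $\|\cdot\|_0$ on the open set
$Z:=\bigcup_{X'\in\mathcal U}X'\setminus\{0\}$. In particular $K\cap X'=\{0\}$
for $X'\in\mathcal U$, so $\dim K\le n-2$.

Let $\nu\in S$ be close to one of $\nu_1,\dots,\nu_k$. Then $\nu^\perp$
contains some $X'\in\mathcal U$. For $h\in Z\cap\nu^\perp$ we have
$\pi_\nu(h+td(\nu))=h$. Hence
\begin{equation}\label{eq:birk}
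\varrho(h)\le\varrho(h+td(\nu))
\end{equation}
for small $|t|$, and by convexity for all $t\in\R$. There are two cases.
\begin{itemize}
\item Let $\dim K=n-2$. Write $d(\nu)=h+h'$ with $h\in X'$ and $h'\in K$. If
$h\ne0$, then \eqref{eq:birk} with $t=-1$ gives $\|h\|_0\le0$. So
$d(\nu)\in K$.
\item Let $\varrho(h)^2=\ip{Qh}h$ with $Q$ symmetric and positive semidefinite.
Then \eqref{eq:birk} gives $\ip{Qd(\nu)}h=0$ on a nonempty open subset of
$\nu^\perp$, so $Qd(\nu)\in\R\nu$. Since $Qd(\nu)\in K^\perp$, we get
$d(\nu)\in K$ whenever $\nu\notin K^\perp$. If $K\ne\{0\}$, then (R3) and
continuity give $d(\nu)\in K$ for all $\nu$ under consideration.
\end{itemize}
Thus, if $K\ne\{0\}$, then $K$ contains $\Lambda$ and
$d(\nu_1),\dots,d(\nu_k)$. By \eqref{eq:g1} this gives $\dim K\ge n-1$, a
contradiction. So $K=\{0\}$, the second case occurs, and $Q$ is positive
definite. Finally, $Qd(\nu)=c\nu$ implies $c=\ip{Qd(\nu)}{d(\nu)}>0$. This
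proves Claim~4.

\medskip
Normalize the matrices in Claim~4 to have trace one. Two different descriptions
of $d$ from that claim cannot hold on the same nonempty open set $O\subset S$.
For two lines this is obvious. A line and a matrix would place $O$ in a line,
contrary to (R3). Two matrices $Q$ and $Q'$ would place $O$ in the finite union
of the eigenspaces of $Q'Q^{-1}$. By (R3) one of these is $\R^n$, and then
$Q'=Q$. Since $S$ is connected, one description holds on all of $S$. By Claim~3
it is given by a matrix $Q$, which is thus unique up to a factor.

The set $S$ is compact, and its convex hull misses $0$ because
$\inte\C\ne\emptyset$. So by (R1) the dual cone of $\C$ is the convex cone
generated by $S$, and $-N(x,\C)$ is generated by the $\nu\in S$ with
$\ip\nu x=0$. Claim~2 now gives $D(x)=-Q^{-1}N(x,\C)$ for every $x\in\C$.
Passing to dual cones, we obtain $\Gamma(x)=Q\,T(x,\C)$.
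\end{proof}

\section{Applications to the Cones of Conic Programming}\label{sec:app}

We first check that Theorem~\ref{thm:main} covers the cones announced in the
introduction. For the theory of symmetric cones we refer to \cite{FK}.

\begin{proposition}\label{prop:round}
The following cones are round.

{\rm(i)} Every cone with nonempty interior in $\R^n$, $n\ge4$, over a compact
strictly convex base with $C^1$ relative boundary. This includes the cones
$\{(x,t)\in\R^{n-1}\times\R\mid\|x\|_p\le t\}$ with $1<p<\infty$.

{\rm(ii)} Every irreducible symmetric cone of dimension at least $4$. This
includes the cone of real positive semidefinite matrices of order at least $3$.

{\rm(iii)} The cone $\{(X,t)\in\R^{k\times l}\times\R\mid\|X\|_{\rm op}\le t\}$
with $k,l\ge2$.
\end{proposition}

\begin{proof}
(i) The dual cone has the same two properties. Let $S$ be the set of its unit
boundary vectors, which is a $C^1$ sphere of dimension $n-2$. Let $u(\nu)$ be
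the unique unit vector in $\C\cap\nu^\perp$; it is continuous by compactness.
Property (R1) is the bipolar theorem, and (R2) follows from smoothness of $\C$.
Property (R3) holds because the boundary of the dual cone has no flat piece.

(ii) Equip the associated simple Euclidean Jordan algebra with the trace form,
and let $e$ be its unit. Let $S$ be the set of primitive idempotents, and put
$u(\nu):=e-\nu$. For matrices these are $vv^{\top}$ and $I-vv^{\top}$ with
$\|v\|=1$. Properties (R1) and (R2) follow from the spectral theorem. The set
$S$ is an orbit of a compact connected linear group, so it is a compact
connected real-analytic manifold. Its dimension is $a(r-1)$, where $r$ is the
rank and $a$ is the Peirce constant. This is at least $2$ when the dimension
$r+ar(r-1)/2$ of the algebra is at least $4$. A linear function that vanishes
on a nonempty open subset of $S$ vanishes on $S$ by analyticity. Since $S$
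spans the algebra, (R3) follows.

(iii) Let $S$ consist of the vectors $\nu=(-vw^{\top},1)/\sqrt2$ with
$\|v\|=\|w\|=1$, and put $u(\nu):=(vw^{\top},1)$. Property (R1) is the
definition of the operator norm. Property (R2) holds because the largest
singular value of $vw^{\top}$ is simple. The set $S$ is a compact connected
real-analytic manifold of dimension $k+l-2$, and it spans the space. So (R3)
follows as in (ii).
\end{proof}

\begin{theorem}\label{thm:sym}
Let $\C$ be a symmetric cone that is not linearly isomorphic to the
three-dimensional second-order cone. Then $\C$ is irreducible if and only if
every nondegenerate boundary field on $\C$ that obeys the fuzzy sum rule is
Euclidean.
\end{theorem}

\begin{proof}
Let $\C$ be irreducible. Then either $\C=\R_+$ or $\dim\C\ge4$. In the first
case (B1) and (B4) leave only the tangent field. In the second case apply
Proposition~\ref{prop:round}(ii) and Theorem~\ref{thm:main}.

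Now let $\C=\C_1\times\C_2$, where $\C_i\subset\R^{n_i}$, $n_i\ge1$, are any
pointed closed convex cones with nonempty interior. Take a nonzero linear map
$E:\R^{n_1}\to\R^{n_2}$ and put
\[
\Gamma(x_1,x_2):=\{(p_1,p_2)\mid p_1+E^{\top}p_2\in T(x_1,\C_1),\
p_2\in T(x_2,\C_2)\}.
\]
This is the image of $T(\cdot,\C)$ under a fixed invertible linear map. So
(B1)--(B3) hold and $\Gamma(0)$ is pointed. If $(p_1,p_2)\in\Gamma(x)$ is
normal to $\C$ at $x$, then $p_2=0$ and hence $p_1=0$. This is (B4). We have
\[
D(x_1,x_2)=\{(\xi_1,E\xi_1+\xi_2)\mid\xi_i\in-N(x_i,\C_i)\}.
\]

Consider a reflected path with a Lipschitz input $(w_1,w_2)$. Its first
component is a reflected path for the tangent field of $\C_1$. By monotonicity
it is determined by $w_1$ and the initial point, and hence so is $\xi_1$ almost
everywhere. The second component is a reflected path for the tangent field of
$\C_2$ with the input $w_2+E\int_0^t\xi_1$, so it is determined as well. By
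Theorem~\ref{thm:paths}(i), $\Gamma$ obeys the fuzzy sum rule.

Suppose that $D=-Q^{-1}N(\cdot,\C)$ with $Q$ symmetric. Taking $x_1\in\inte\C_1$
and $x_2=0$ shows that $Q^{-1}$ preserves $\{0\}\times\R^{n_2}$. By symmetry it
preserves $\R^{n_1}\times\{0\}$. Taking $x_1=0$ and $x_2\in\inte\C_2$ shows
that $Q^{-1}$ maps the latter subspace onto the graph of $E$. Hence $E=0$, a
contradiction. So $\Gamma$ is not Euclidean.
\end{proof}

The last example shows that nondegeneracy is essential in
Theorem~\ref{thm:main}.

\begin{example}
Let $\C$ be round and let $e\in\inte\C$. Put $\Gamma(x):=\R^n$ in the interior
of $\C$, and $\Gamma(x):=\{p\mid\ip pe\ge0\}$ on its boundary. This is a
boundary field. It is not Euclidean, since $\Gamma(0)$ is a half-space. Two
reflected paths with the same input and the same initial point satisfy
$x_1(t)-x_2(t)=\sigma(t)e$ with a Lipschitz function $\sigma$. Where
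$\sigma>0$, the point $x_1$ is interior, so $\dot\sigma\le0$ almost everywhere
on that set. Likewise $\dot\sigma\ge0$ almost everywhere on the set where
$\sigma<0$. Hence $\sigma=0$, and $\Gamma$ obeys the fuzzy sum rule by
Theorem~\ref{thm:paths}(i).
\end{example}

\begin{remark}
Two questions are not settled here. The first is the three-dimensional
second-order cone. There $S$ is a curve, and the proof of Claim~4 does not
produce an open set of planes. The second is whether condition (a) of
Theorem~\ref{thm:main} can be weakened to the limiting intersection rule of
Theorem~\ref{thm:inter}. Example~\ref{ex:twist} shows that this weaker rule
already excludes the simplest twists of the tangent field, in dimension three
as well.
\end{remark}

\end{document}
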